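# How Much Shared Information Do Multi-agent Bandits Need? An All-or-Nothing Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Agents who face related bandit problems learn faster by sharing information, but sharing has a cost. We determine how much sharing is needed when the agents are heterogeneous, in the standard model where $M$ agents see arbitrary $d$-dimensional features for $T$ time steps and rewards are linear in the features. The communication needed for optimal regret was known to lie between $Md$ and $M^{3/2}d^3$, up to logarithmic factors. We show that it is $Md^2$, and that there is no gradual trade-off. Our Probe-Elim algorithm uses $\tilde O(Md^2)$ bits and has overall regret $\tilde O(\sqrt{dMT})$, as if all data were pooled. Conversely, for $T$ at least polynomial in $d$, every protocol that uses $o(Md^2\log T)$ bits has overall regret $\Omega(M\sqrt{dT})$, as if nothing were shared. The lower bound holds already for two arms.

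**Keywords:** multi-armed bandit, multi-agent collaboration, communication complexity

## 1 Introduction

In a multi-armed bandit problem, a player repeatedly pulls one of $N$ arms and learns from the rewards. Many applications have several players. Buyers on a shopping platform, for instance, can learn from each other's purchases. When $M$ agents pool everything they observe, their average worst-case regret falls by a factor of $\sqrt M$. Full pooling is rarely available, so a basic question is how much must be shared to keep this gain.

Shao, Wang and Fang [19] raise this question for identical agents, and show that logarithmically many shared observations suffice on a fixed instance. They name two directions for further work: the trade-off between the cost of exchanging information and the benefit of cooperation, and heterogeneous preferences. We treat the two together in the linear contextual bandit. Each agent privately sees her own feature vector for each arm, and these vectors may change arbitrarily over time. The agents have only an unknown parameter $\theta\in\mathbb R^d$ in common.

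If the features are fixed [22], or are drawn from a known distribution [2], about $Md$ bits suffice for optimal regret, and this many are necessary [2]. For arbitrary features, the best bound that we know of is $\tilde O(M^{3/2}d^3)$, due to Wang, Hu, Chen and Wang [22]. Closing this gap presents two challenges.

The first concerns algorithms. To choose an arm, an agent must know which directions the group has already explored. This knowledge is a $d\times d$ matrix, and it can become outdated $d$ times. Sending it at each update costs $d^3$ numbers per agent.

The second concerns lower bounds. The parameter $\theta$ has only $d$ coordinates, and an agent who has been told them needs nothing more. Hence a bound of $d^2$ cannot come from measuring information about $\theta$. One must show that an agent needs $d$ fresh numbers on $\Omega(d)$ separate occasions, whatever she was told earlier.

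Our contributions are as follows.

- We design Probe-Elim, which has overall regret $\tilde O(\sqrt{dMT})$ and uses $\tilde O(d^2)$ bits per agent (Theorem 4.1). Every group of agents also obtains the best worst-case rate that it could obtain on its own. With arbitrarily many arms and adaptively chosen features, the same communication gives regret $\tilde O(d\sqrt{MT})$.
- We construct two-armed instances on which any agent who exchanges $o(d^2\log T)$ bits has regret $\Omega(\sqrt{dT})$, however much the others communicate (Theorem 5.1).
- Together these results give the whole trade-off, up to logarithmic factors in the regret and the budget (Theorem 5.2). The minimax regret is $M\sqrt{dT}$ below $Md^2$ bits and $\sqrt{dMT}$ above.

## 2 Related Works

**Multi-agent multi-armed bandit.** In [19], each agent shares observations of her non-sensitive arms only, and payments make participation attractive. Barnea, Schlisselberg and Mansour [4] sustain collaboration among strategic agents without payments. In both works the agents have identical reward distributions. Our agents are heterogeneous and follow the protocol, and we limit the amount that they share rather than the arms that it concerns.

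**Distributed linear bandits.** For arbitrary features, DisLinUCB [22] attains regret $\tilde O(d\sqrt{MT})$ by transmitting $O(M^{3/2}d^3)$ numbers. Asynchronous versions appear in [13, 16], and Fan et al. [11] attain $\tilde O(\sqrt{dMT})$ for finitely many arms. All these protocols exchange $d\times d$ matrices, and their communication bounds are superlinear in $M$. Amani et al. [2] prove the $\Omega(Md)$ lower bound and match it for stochastic features. Bit constraints with fixed arm sets are studied in [15, 18]. Our results show that arbitrary features cost one more factor of $d$ than stochastic ones.

**Sources of our techniques.** The layered elimination in our algorithm is that of Auer [3] and Chu et al. [7]. Sampling observations by their leverage comes from online row sampling [8], and was used to trigger policy changes in [14]. Our matrix repair is the symmetric rank-one update of quasi-Newton methods [20]. Preconditioned iterations for distributed regression are studied in [12]; see also [21].

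Our lower bound uses a Gaussian form of the inner-product estimate of [6], for a task related to gap-Hamming distance [5]. Hidden random subspaces also underlie the memory lower bounds of [9, 17]. To our knowledge, the construction of Section 5 and its potential argument are new.

## 3 Problem Formulation

There are $M$ agents, $N\ge2$ arms, $T$ time steps, and an unknown $\theta\in\mathbb R^d$ with $\|\theta\|\le1$. As in [19], the agents take turns within each time step. At her turn in step $t$, agent $m$ privately sees features $x_{1,m}(t),\dots,x_{N,m}(t)$ in the unit ball of $\mathbb R^d$. She pulls an arm $\pi_m(t)$ and privately receives an independent reward in $[-1,1]$ with mean $\langle x_{\pi_m(t),m}(t),\theta\rangle$.

An *instance* consists of $\theta$, the features and the reward distributions. It is arbitrary, but fixed before play. We write $\|x\|_Q^2=x^\top Qx$. Logarithms are natural unless marked, and $\tilde O,\tilde\Theta$ hide powers of $\log(dMNT)$.

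### 3.1 The Overall Regret

The individual regret of agent $m$ and the overall regret are
$$R_m(T)=\mathbb E\sum_{t=1}^T\Big(\max_i\langle x_{i,m}(t),\theta\rangle-\langle x_{\pi_m(t),m}(t),\theta\rangle\Big),\qquad R(T)=\sum_{m=1}^M R_m(T).$$

### 3.2 The Cost of Shared Information

Each agent has a private two-way link to a central controller. Communication happens in $2MT$ *slots*, one after each arrival of features and one after each reward. In a slot, the agent whose turn it is may send a message. The controller may then address agents one at a time, and an addressed agent may reply. Each slot ends after finitely many messages, whatever the parties send.

All parties have a common clock and a common random string. Each party's behavior is a measurable function of these and of what that party has observed.

A message is a nonempty bit string. It is charged its length plus a header of $\lceil\log_2(4MT)\rceil$ bits that records its direction and slot, so timing is not a free channel. Free headers would change our bounds by only a logarithmic factor. We write $B_m$ for the expected cost of the messages on agent $m$'s link. The overall cost is $\sum_mB_m$. As in [2, 22], both uploads and downloads count.

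## 4 Minimizing Overall Regret

### 4.1 Probe-Elim Algorithm

Let
$$L=\lceil\log_2(20dMT)\rceil,\qquad \varepsilon=2^{-L},\qquad \beta=3+\sqrt{2\log(2NL(MT)^2)}.$$
To *round* a vector is to move each coordinate toward zero to a multiple of $\varepsilon$. Agents round all features and rewards on receipt, and the algorithm uses only the rounded values.

Observations $(x,r)$ are stored locally in layers $\ell=1,\dots,L$. Summing over all agents' observations in layer $\ell$, put
$$V_\ell=I+\sum xx^\top,\qquad q_\ell=\sum rx.$$
No party is ever sent $V_\ell$. Instead, all parties hold a matrix $\Lambda_\ell\preceq V_\ell$ and an estimate $\hat\theta_\ell$. The controller holds a second matrix $\Gamma_\ell\preceq V_\ell$. Initially $\Lambda_\ell=\Gamma_\ell=I$ and $\hat\theta_\ell=0$. We omit $\ell$ when the layer is clear.

The basic operation tests one direction of a matrix $Q\in\{\Lambda,\Gamma\}$.

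> **Probe$(Q,g)$, for $g\ne0$.**
> 1. The controller rounds the unit vector $Q^{-1}g/\|Q^{-1}g\|$ to $u$ and sends $u$ to every agent.
> 2. Each agent returns $\sum x\langle x,u\rangle$ over her observations in the layer. The controller now knows $Vu$ exactly.
> 3. If $u^\top Vu\ge2u^\top Qu$, the controller makes a *repair*: with $z=Vu-Qu$, it sets $Q\leftarrow Q+zz^\top/(u^\top z)$.

An agent asks for fresh information with probability equal to the apparent novelty of the feature she has just used.

> **Algorithm 1: Probe-Elim (one turn of an agent, with features $x_1,\dots,x_N$).**
> 1. Set $A=\{1,\dots,N\}$.
> 2. For $\ell=1,\dots,L$:
>    - *Explore step.* If some $i\in A$ has $\beta\|x_i\|_{\Lambda_\ell^{-1}}>2^{-\ell}$, pull the first such arm and store the observation in layer $\ell$. With probability $p=\|x_i\|^2_{\Lambda_\ell^{-1}}$, send the request $(\ell,x_i)$ to the controller. End the turn.
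>    - Otherwise, keep only those $i\in A$ with $\langle x_i,\hat\theta_\ell\rangle\ge\max_{j\in A}\langle x_j,\hat\theta_\ell\rangle-2^{1-\ell}$.
> 3. *Commit step.* Pull the first arm in $A$ and store nothing.

> **Algorithm 2: Refresh (the controller's response to a request $(\ell,x)$).**
> 1. Run Probe$(\Lambda,x)$. Send $Vu$ to all agents, who update their copies of $\Lambda$ in the same way.
> 2. Collect the agents' parts of $q$. Set $w=0$ and $g=q$.
> 3. Repeat until $g=0$ or $2L$ *moves* have been made. Run Probe$(\Gamma,g)$. If it makes no repair, make the move $w\leftarrow w+\alpha u$, $g\leftarrow g-\alpha Vu$, where $\alpha=g^\top u/u^\top Vu$.
> 4. Send the rounding of $w$ to all agents as the new $\hat\theta$.

The matrices $\Lambda$ and $\Gamma$ are kept separate so that the rewards of a layer do not affect which features are stored in it.

### 4.2 Regret Analysis

**Theorem 4.1.** *On every instance, Probe-Elim has $B_m=O(d^2L^4)$ for every agent $m$. For every set $S$ of agents,*
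$$\sum_{m\in S}R_m(T)\le16\beta L\sqrt{d|S|T}+4.$$
*In particular, $R(T)=\tilde O(\sqrt{dMT})$.*

By Theorem 5.2, a group $S$ that left and pooled all its data could not guarantee regret below order $\sqrt{d|S|T}$. Thus no agent or group can improve its worst-case rate by leaving, beyond logarithmic factors. This is weaker than the instance-by-instance individual rationality studied in [19], but it needs no payments.

We derive the theorem from four lemmas, which are proved in the appendices. The first says that a probe either improves $Q$ substantially or certifies that $Q$ was adequate for $g$.

**Lemma 4.2.** *Each $Q\in\{\Lambda_\ell,\Gamma_\ell\}$ always satisfies $I\preceq Q\preceq V_\ell$ and is repaired at most $dL$ times. If* Probe$(Q,g)$ *makes no repair, then*
$$\frac13\|g\|^2_{Q^{-1}}\le\frac{(g^\top u)^2}{u^\top Vu}\le\|g\|^2_{V^{-1}}.\tag{1}$$

Inequality (1) controls both the accuracy of a refresh and the number of refreshes.

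**Lemma 4.3.** *At the end of a refresh, $\|\hat\theta-V^{-1}q\|_V\le1$ and $\|\hat\theta\|\le\sqrt{MT}+1$.*

**Lemma 4.4.** *In each layer, the expected sum of the request probabilities $p$ over all explore steps is at most $4dL$.*

Let $\mathcal E$ be the good event that $|\langle x,\hat\theta_\ell-\theta\rangle|\le\beta\|x\|_{\Lambda_\ell^{-1}}$ at the start of every turn, for every layer $\ell$ and every rounded feature $x$ of that turn.

**Lemma 4.5.** $\Pr(\mathcal E)\ge1-1/(MT)$.

*Proof of Theorem 4.1.* By Lemma 4.4, each layer has at most $4dL$ refreshes in expectation. A refresh makes at most $2L+1$ probes, apart from those that repair $\Gamma$. By Lemma 4.2, there are at most $dL$ of the latter in each layer. So each link carries $O(dL^3)$ vectors in expectation. Every transmitted coordinate is a multiple of $\varepsilon^3$ of absolute value at most $2MT$, and takes $O(L)$ bits. Hence $B_m=O(d^2L^4)$.

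For the regret, measure gaps using the rounded features. This changes the total by at most $2\sqrt d\,\varepsilon MT\le1$. By Lemma 4.5, the failure of $\mathcal E$ contributes at most $2$.

Suppose that $\mathcal E$ holds. When a turn passes layer $\ell$, all active arms are estimated to within $2^{-\ell}$. So the best arm survives, and every survivor has gap at most $4\cdot2^{-\ell}$. Commit steps therefore cost at most $4\varepsilon MT\le1$ in total. An explore step in layer $\ell$ has gap at most $8\cdot2^{-\ell}<8\beta\sqrt p$; for $\ell=1$ this holds because all gaps are at most $2$.

The agents of $S$ take at most $|S|T$ explore steps. By Cauchy–Schwarz and Lemma 4.4, the expected regret of these steps on $\mathcal E$ is at most $8\beta\sqrt{|S|T\cdot4dL^2}$. ∎

The model of [22] has arbitrary arm sets and simultaneous pulls. The same algorithm covers it.

**Corollary 4.6.** *The bound $B_m=O(d^2L^4)$ can be kept under either or both of the following changes.*

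1. *The arms form arbitrary compact subsets of the unit ball, chosen adaptively from the history. The regret bound becomes $R(T)=O(dL^{3/2}\sqrt{MT})$.*
2. *Communication is allowed only between time steps. The regret bound grows by a constant factor and an additive $O(dML)$.*

## 5 How Much Shared Information Do We Need?

**Theorem 5.1.** *There are absolute constants $c,C>0$ with the following property. Let $d\ge25$, $T\ge Cd^6$ and $M\ge1$. There is a distribution over two-armed instances such that, for every protocol and every agent $m$,*
$$\mathbb E B_m\le c\,d^2\log T\quad\Longrightarrow\quad\mathbb E R_m(T)\ge c\sqrt{dT}.$$
*The expectations are over the instance.*

The traffic on the other links is unrestricted. Before proving the theorem, we state its main consequence. Let $R^*(B)$ be the minimax overall regret among protocols whose overall cost is at most $B$ on every instance.

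**Theorem 5.2.** *There are absolute constants $c',C'>0$ such that, for $d\ge25$, $T\ge C'd^6$, $M\ge1$ and $N\ge2$,*
$$R^*(B)=\begin{cases}\tilde\Theta\big(M\sqrt{dT}\big)&\text{if }B\le c'Md^2\log T,\\[3pt] \tilde\Theta\big(\sqrt{dMT}\big)&\text{if }B\ge C'Md^2L^4.\end{cases}$$

*Proof.* Duplicating arms extends Theorem 5.1 to every $N\ge2$. Take $c'=c/2$. In the first case, at least half of the agents have $\mathbb EB_m\le cd^2\log T$, so $R^*(B)\ge(c/2)M\sqrt{dT}$. Each agent can match this rate without communication by running Probe-Elim alone.

In the second case, the upper bound is Theorem 4.1. A single agent with horizon $MT$ can simulate the whole system without communication, so Theorem 5.1 gives $R^*(B)\ge c\sqrt{dMT}$. ∎

Two-armed instances also belong to the model of [22]. Hence $\tilde\Theta(Md^2)$ bits are necessary and sufficient for its regret rate $\tilde O(d\sqrt{MT})$, provided that $T\ge\max\{M,Cd^6\}$ and $M$ exceeds $d$ by a large enough polylogarithmic factor.

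### 5.1 The Hard Instances

Put
$$K=\lfloor(d-1)/3\rfloor,\quad n=2K,\quad\tau=\lfloor T/K\rfloor,\quad\Delta=\frac1{40\sqrt\tau},\quad\delta=10^5K^{3/2}\Delta.$$
Then $K\ge\max\{8,d/4\}$, and $\delta\le3600K^2/\sqrt T\le1$ when $C$ is large. There are $K$ *phases* of $\tau$ time steps, and we use $n+K+1\le d$ coordinates. Unused coordinates, and all features in leftover time steps, are zero.

Draw the following variables independently:

- standard Gaussian vectors $h_1,\dots,h_K\in\mathbb R^n$, which form the rows of a matrix $H$;
- fair coins $\phi_1,\dots,\phi_K\in\{0,1\}$;
- for each agent and phase, a standard Gaussian vector $a\in\mathbb R^n$ conditioned on $\|a\|^2\le2n$, and a uniform $\sigma\in[-1,1]$.

Let $s_k=\sum_{j<k}\phi_jh_j$ and
$$\theta=\frac1{200}\Big(-\frac{s_{K+1}}K,\ \frac\phi{\sqrt K},\ 1\Big).$$
Throughout phase $k$, an agent with variables $(a,\sigma)$ has the two features $\pm x$, where
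$$x=\frac1{500}\Big(\frac a{\sqrt K},\ \frac yK,\ \frac{\langle s_k,a\rangle}{K^{3/2}}\Big),\qquad y_j=\begin{cases}0&j<k,\\ \langle h_k,a\rangle+\delta\sigma&j=k,\\ \langle h_j,a\rangle&j>k.\end{cases}$$
Since $s_{K+1}=s_k+\sum_{j\ge k}\phi_jh_j$, all terms involving $a$ cancel, and
$$\langle x,\theta\rangle=\Delta\phi_k\sigma.\tag{2}$$
Rewards take the values $\pm1$ and are generated from independent uniform seeds.

Let $\mathcal L$ be the event $\|H\|_{\rm op}\le160\sqrt K$. The standard bound $\mathbb E\|H\|_{\rm op}\le\sqrt K+\sqrt n$ [10] gives $\Pr(\mathcal L)\ge63/64$. On $\mathcal L$,
$$\|s_k\|\le160K,\qquad\|a\|\le2\sqrt K,\qquad\|y\|\le321K,\qquad|\langle s_k,a\rangle|\le320K^{3/2},$$
so $\theta$ and all features lie in the unit ball. The distribution in Theorem 5.1 is this construction conditioned on $\mathcal L$.

The idea is as follows. When $\phi_k=1$, the agent needs the sign of $\sigma$, and her own rewards are too noisy to reveal it. So she needs $\langle h_k,a\rangle$ to precision $\delta$, although the controller does not know $a$ and she does not know $h_k$. The single vector $\theta$ would solve every phase. However, $\theta$ depends on future coins, which affect nothing that anyone has observed so far. Advice prepared for a guess of these coins has a constant chance of becoming useless in each phase.

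### 5.2 Theoretical Analysis

Fix a protocol and an agent. Set
$$\lambda=\frac{K\log T}{200},\qquad\bar b=\frac{K\lambda}{112}.$$
We analyze the *capped* protocol, in which a message is not sent if it would raise the cost of this agent's link above $\bar b$. We use the unconditioned construction, extending the protocol arbitrarily to features outside the unit ball. Both changes are undone at the end.

Let $a_k,\sigma_k$ be the agent's variables in phase $k$, and let $\xi_k$ be her reward seeds. Let $\Pi_k$ be the list of messages on her link in that phase, with their headers, and let $b_k$ be its cost. Let $\hat\sigma_k\in[-1,1]$ be the average sign of the arms that she pulls in the phase.

The hidden vectors that still matter in phase $k$ are
$$G_k=(s_k,h_k,h_{k+1},\dots,h_K).$$
Write $G_k^-$ for this list without $h_k$, and $\langle G_k,a\rangle$ for the list of its inner products with $a$. Let $F_1$ be the common random string, and define
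$$F_{k+1}=\big(F_k,\ \phi_k,\ a_k,\ \langle G_k,a_k\rangle,\ \sigma_k,\ \xi_k,\ \Pi_k\big).$$
Then $F_k$ determines everything that the agent has seen before phase $k$. For $i<k$, the list $G_k$ is a linear function of $G_i$ with coefficients given by past coins. So $F_k$ also determines
$$W_k=\big(\phi_i,\ a_i,\ \langle G_k,a_i\rangle\big)_{i<k}.$$
By the construction and (2), no observation of any party before phase $k$ depends on $\phi_k,\dots,\phi_K$. Consequently,
$$\phi_k,\ a_k,\ \sigma_k,\ \xi_k\ \text{ and }\ (H,F_k)\ \text{ are mutually independent.}\tag{3}$$

We measure the agent's advance knowledge of $h_k$ by the conditional mutual information
$$J_k=I(h_k;F_k\mid W_k,G_k^-).$$
The first lemma shows that advance knowledge cannot be reused over many phases.

**Lemma 5.3.** $\sum_{k=1}^KJ_k\le12\bar b+8K$.

The second shows that solving a phase requires order $d\log T$ bits, obtained either in advance or during the phase.

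**Lemma 5.4.** *If $C$ is large enough, then for every $k$,*
$$\mathbb E[\sigma_k\hat\sigma_k\mid\phi_k=1]\le\frac1{16}+\frac{2\,\mathbb Eb_k+J_k+1}\lambda.$$

*Proof of Theorem 5.1.* Take $C$ large enough that also $\lambda\ge144$. Since $\sum_kb_k\le\bar b$, the two lemmas give
$$\frac1K\sum_k\mathbb E[\sigma_k\hat\sigma_k\mid\phi_k=1]\le\frac1{16}+\frac{14\bar b+9K}{K\lambda}\le\frac14.$$
By (2), the sum of the agent's gaps is $\tau\Delta\sum_k\phi_k(|\sigma_k|-\sigma_k\hat\sigma_k)$. It lies in $[0,2K\tau\Delta]$. Since $\mathbb E|\sigma_k|=1/2$, its expectation is at least $K\tau\Delta/8$.

Choose $c$ so that $cd^2\log T\le\bar b/64$. Suppose that the original protocol has $\mathbb EB_m\le cd^2\log T$ under the conditioned distribution. By Markov's inequality, the probability that $\mathcal L$ fails or a message is withheld is at most $1/32$. Outside this event, the original and capped runs agree. Therefore
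$$\mathbb ER_m(T)\ge K\tau\Delta\Big(\frac18-\frac2{32}\Big)=\frac{K\sqrt\tau}{640}.$$
This is at least $c\sqrt{dT}$ after decreasing $c$ if necessary. ∎

## 6 Conclusion

Heterogeneous agents need about $d^2$ bits each to benefit from collaboration. With substantially fewer they learn no faster than alone in the worst case, and with slightly more they learn as fast as a centralized learner.

Several questions remain. Our two thresholds differ by logarithmic factors, and the lower bound needs $T\ge Cd^6$. The trade-off is not determined here for exponentially many arms, where $\log N$ is itself large, or when a broadcast is charged only once. It would also be interesting to combine a limit on the amount shared with the sensitive arms and incentives of [19].

## Appendix A. Proof of Lemma 4.2

Always $I\preceq V\preceq2MT\cdot I$. Hence $\log_2\det V\le dL$, and every rounding error $e$ satisfies
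$$\|e\|_V\le\varepsilon\sqrt{2dMT}\le1/10.\tag{4}$$

The relation $I\preceq Q\preceq V$ holds initially and is preserved when $V$ grows. Suppose that it holds before a probe, and let $v=Q^{-1}g/\|Q^{-1}g\|$. By (4), $\|u-v\|_Q\le\|v\|_Q/10$. So $u\ne0$, and the angle between $u$ and $v$ in the $Q$-inner product has sine at most $1/10$. Since $g$ is proportional to $Qv$,
$$(g^\top u)^2\ge0.99\,\|g\|^2_{Q^{-1}}\,u^\top Qu.$$
If there is no repair, then $u^\top Qu>u^\top Vu/2$, which gives the first inequality in (1). The second is Cauchy–Schwarz.

If there is a repair, then $u^\top z\ge u^\top Qu>0$. Cauchy–Schwarz for the semidefinite form $V-Q$ gives $zz^\top/(u^\top z)\preceq V-Q$, so the relation is preserved. The determinant of $Q$ is multiplied by
$$1+\frac{z^\top Q^{-1}z}{u^\top z}\ge1+\frac{u^\top z}{u^\top Qu}\ge2.$$
Since $1\le\det Q\le\det V$, there are at most $dL$ repairs. ∎

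## Appendix B. Proof of Lemma 4.3

Throughout a refresh, $g=q-Vw$, so $\|w-V^{-1}q\|_V^2=\|g\|^2_{V^{-1}}$. Let $X$ have the stored features as rows, and let $r$ be the vector of stored rewards. Initially,
$$\|g\|^2_{V^{-1}}=r^\top X(I+X^\top X)^{-1}X^\top r\le\|r\|^2\le MT.$$
A move lowers $\|g\|^2_{V^{-1}}$ by exactly $(g^\top u)^2/u^\top Vu$. By (1) and $\Gamma\preceq V$, this is at least one third of $\|g\|^2_{V^{-1}}$. The final value is therefore at most $(2/3)^{2L}MT\le1/20$.

Adding the rounding error (4) proves the first claim. The second follows from $\|\hat\theta\|\le\|\hat\theta\|_V\le\|q\|_{V^{-1}}+1$. ∎

## Appendix C. Proof of Lemma 4.4

Fix a layer. Call an explore step with feature $x$ *stale* if Probe$(\Lambda,x)$ would make a repair were it run just after $x$ is stored. Staleness is determined before the request coin is tossed. So the expected sum of $p$ over stale steps equals the expected number of repairs of $\Lambda$, which is at most $dL$.

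For any other explore step, let $V$ include the new feature. By (1) and the matrix determinant lemma,
$$p\le3\|x\|^2_{V^{-1}}=3\Big(1-\frac{\det(V-xx^\top)}{\det V}\Big)\le3\log\frac{\det V}{\det(V-xx^\top)}.$$
These logarithms are nonnegative and telescope over all explore steps to at most $dL$. The total is at most $4dL$. ∎

## Appendix D. Proof of Lemma 4.5

Draw in advance a uniform request coin for each turn. For each layer, also draw an independent table containing a reward for every turn and arm. An explore step reads the table of its layer. The layer and arm are chosen before the reward is read, so this does not change the law of the process.

Fix $\ell$, and condition on the coins and on the tables of layers below $\ell$. By induction over turns, the following are then deterministic:

- the states of the layers below $\ell$;
- which turns reach layer $\ell$, and with which active arms;
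- the features stored in layer $\ell$, its refresh times, and $\Lambda_\ell$.

Indeed, the rewards of layer $\ell$ affect only $q_\ell$, $\Gamma_\ell$, $\hat\theta_\ell$ and what happens after a turn passes layer $\ell$.

Fix a turn and one of its rounded features $x$. Let $V$ and the observations $(x_j,r_j)$ be those at the latest refresh of layer $\ell$. If there has been none, take $V=I$ and no observations. In both cases $\Lambda_\ell\preceq V$.

Write $r_j=\langle x_j,\theta\rangle+\zeta_j+\eta_j$. Here the rounding bias satisfies $|\zeta_j|\le(\sqrt d+1)\varepsilon\le1/(MT)$, and the $\eta_j$ are independent, centered, and have ranges of length at most $2$. With $c_j=x^\top V^{-1}x_j$, we have $\sum_jc_j^2\le\|x\|^2_{V^{-1}}$ and
$$\langle x,\hat\theta-\theta\rangle=\langle x,\hat\theta-V^{-1}q\rangle-x^\top V^{-1}\theta+\sum_jc_j\zeta_j+\sum_jc_j\eta_j.\tag{5}$$
By Lemma 4.3 and Cauchy–Schwarz, each of the first three terms has absolute value at most $\|x\|_{V^{-1}}$. By Hoeffding's inequality, the last exceeds $(\beta-3)\|x\|_{V^{-1}}$ in absolute value with probability at most $1/(NL(MT)^2)$. Since $\|x\|_{V^{-1}}\le\|x\|_{\Lambda_\ell^{-1}}$, a union bound over turns, arms and layers finishes the proof. ∎

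## Appendix E. Proof of Corollary 4.6

*Part 1.* After rounding, each arm set has finitely many distinct features. Lemmas 4.2–4.4 do not use that features are fixed in advance. In place of Hoeffding's inequality, use [1, Theorem 1]. It states that, for predictable $x_j$ and conditionally $1$-sub-Gaussian $\eta_j$, with probability at least $1-\epsilon$ and at all times,
$$\Big\|\sum_j\eta_jx_j\Big\|_{V^{-1}}^2\le\log\det V+2\log(1/\epsilon).$$
Apply this to the last term of (5) in each layer, with $\epsilon=1/(LMT)$. Lemma 4.5 then holds with $\beta=3+\sqrt{dL+2\log(LMT)}$. The rest of the proof is unchanged.

*Part 2.* At the end of a time step, the controller refreshes each layer that has received requests, using one of them chosen uniformly at random. Fix a layer, and let $P_t$ be the sum of its request probabilities in step $t$. By Jensen's inequality, an explore step with request probability $p$ supplies the chosen request with probability at least $p/(1+P_t)$.

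Define staleness using the matrix $V_t$ at the end of the step. The expected sum of $p/(1+P_t)$ over stale steps is at most $dL$. By (1), the other probabilities in step $t$ sum to at most
$$3\operatorname{tr}\big(V_t^{-1}(V_t-V_{t-1})\big)\le3\log\frac{\det V_t}{\det V_{t-1}}.$$
Thus $\mathbb E\sum_tP_t/(1+P_t)\le4dL$, and so $\mathbb E\sum_t\min\{1,P_t\}\le8dL$.

This bounds the expected number of refreshes, and each agent sends at most one request per refresh. Lemma 4.5 still holds, with the controller's random choices included among the coins. Time steps with $P_t\le1$ are treated as before. There are at most $8dL$ other time steps in expectation, and the explore steps of layer $\ell$ in each cost at most $8\cdot2^{-\ell}M$. Summing over layers gives the additive term. ∎

## Appendix F. Proof of Lemma 5.3

We first record two facts that are also used in Appendix G.

*Coding the messages.* Write each bit of $\Pi_k$ twice, end each message with $01$, and end the list with $10$. This is a prefix-free code of length at most $4b_k+2$. Writing $\operatorname{Ent}$ for entropy in nats, we obtain
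$$\operatorname{Ent}(\Pi_k)\le3\,\mathbb Eb_k+2,\qquad\#\{\text{lists of cost at most }\lambda\}\le4e^{3\lambda}.\tag{6}$$

*The meaning of $J_k$.* Let $E_k=\operatorname{span}(a_1,\dots,a_{k-1})$. Almost surely, $E_k^\perp$ has dimension $n_k=n-k+1>K$. Given $(W_k,G_k^-)$, the component of $h_k$ in $E_k$ is known. Its component $h_k^\perp$ in $E_k^\perp$ has the standard Gaussian law $\gamma$. Let $\nu$ be the law of $h_k^\perp$ given $Z_k=(F_k,G_k^-)$. Then
$$J_k=\mathbb E\,\mathrm{KL}(\nu\|\gamma).\tag{7}$$

Define the potential $\Phi_k=I(G_k;F_k\mid W_k)$, with $G_{K+1}=(s_{K+1})$. Note that $\Phi_1=0$ and $J_k\le\Phi_k$. We prove by induction that $\Phi_k$ is finite and
$$\Phi_{k+1}\le\Phi_k+\operatorname{Ent}(\Pi_k)-J_k/4.\tag{8}$$
Summing (8), and using (6) and $\Phi_{K+1}\ge0$, gives the lemma. Throughout, let $U=(W_k,a_k,\langle G_k,a_k\rangle)$.

*Step 1: new messages add at most their entropy.* The pair $(U,\phi_k)$ is a function of $F_{k+1}$ and determines $W_{k+1}$. Moreover, $G_{k+1}$ has the same law given $(U,\phi_k)$ as given $W_{k+1}$. In both cases its components in $E_{k+1}$ are fixed, and its orthogonal components keep their Gaussian law given the coins. Hence $\Phi_{k+1}=I(G_{k+1};F_{k+1}\mid U,\phi_k)$. By (3), the pair $(\sigma_k,\xi_k)$ is independent of $(G_{k+1},F_k,U,\phi_k)$. The chain rule therefore gives
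$$\Phi_{k+1}\le I(G_{k+1};F_k\mid U,\phi_k)+\operatorname{Ent}(\Pi_k).$$

*Step 2: the coin discards information.* The coin $\phi_k$ is independent of $(G_k,F_k,U)$. If $\phi_k=1$, then $G_{k+1}$ is a function of $G_k$. If $\phi_k=0$, then $G_{k+1}=G_k^-$. Therefore
$$\begin{aligned}I(G_{k+1};F_k\mid U,\phi_k)&\le\tfrac12I(G_k;F_k\mid U)+\tfrac12I(G_k^-;F_k\mid U)\\&=I(G_k;F_k\mid U)-\tfrac12I(h_k;F_k\mid U,G_k^-).\end{aligned}$$
The vector $a_k$ is independent of $(G_k,F_k)$, and $\langle G_k,a_k\rangle$ is a function of $(G_k,a_k)$. So the chain rule gives $I(G_k;F_k\mid U)\le I(G_k;F_k\mid W_k,a_k)=\Phi_k$.

*Step 3: one random projection accounts for little of $J_k$.* In the same way,
$$I(h_k;F_k\mid U,G_k^-)=J_k-I\big(\langle h_k,a_k\rangle;F_k\mid W_k,G_k^-,a_k\big).$$
Let $e$ be the direction of the component of $a_k$ in $E_k^\perp$. Given $(Z_k,h_k)$, it is uniform on the unit sphere of $E_k^\perp$. The subtracted term equals $\mathbb E\,\mathrm{KL}(\nu_e\|\gamma_e)$, where the subscript denotes the marginal in direction $e$.

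Relative entropy with respect to a product measure is superadditive. Thus $\sum_i\mathrm{KL}(\nu_{e_i}\|\gamma_{e_i})\le\mathrm{KL}(\nu\|\gamma)$ for every orthonormal basis $(e_i)$ of $E_k^\perp$. Averaging over a uniformly random basis and using (7), the subtracted term is at most $J_k/n_k\le J_k/2$.

The three steps together prove (8). ∎

## Appendix G. Proof of Lemma 5.4

Condition on $\phi_k=1$. By (3), this does not change the law of $(Z_k,h_k,a_k,\sigma_k)$. Write $h,a,\sigma,\hat\sigma$ for the variables of phase $k$, and put $Y=\langle h,a\rangle+\delta\sigma$. The agent's features in this phase are determined by $(Z_k,a,Y)$.

*Step 1: remove unlikely events.* The density $D=d\nu/d\gamma$ exists almost surely because $J_k$ is finite. Define
$$\mathcal G=\{b_k\le\lambda,\ \ D(h^\perp)\le e^\lambda,\ \ |Y|\le20\sqrt K\}.$$
The conditional mean of $b_k$ is at most twice its unconditional mean, which we continue to write as $\mathbb Eb_k$. By (7) and $-v\log v\le1$, the positive part of $\log D(h^\perp)$ has mean at most $J_k+1$. Also $\mathbb EY^2\le4K+1\le5K$. Markov's inequality gives
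$$\Pr(\mathcal G^c)\le\frac{2\,\mathbb Eb_k+J_k+1}\lambda+\frac1{80}.\tag{9}$$

*Step 2: remove the agent's own rewards.* Replace her rewards in phase $k$ by a sequence $\xi'$ of independent fair signs. A sign with mean $v$ has relative entropy at most $v^2$ from a fair sign. Given all other randomness, the two reward sequences therefore have relative entropy at most $\tau\Delta^2$. By Pinsker's inequality, the replacement changes $\mathbb E[\sigma\hat\sigma\mathbf 1_{\mathcal G}]$ by at most $\sqrt{2\tau}\Delta=\sqrt2/40$.

It remains to show that this expectation is at most $1/100$ after the replacement. We condition on $Z_k$ and $\xi'$ from now on.

*Step 3: factor the messages.* The agent's remaining input is $(a,Y)$. The rest of the system runs on $H$, the coins up to phase $k$, and the other agents' variables and seeds. All of these are independent of $(a,\sigma)$.

A message list $\rho$ occurs exactly when each side, given the incoming messages listed in $\rho$, produces the outgoing messages listed in $\rho$. Let $f_\rho(a,y)\in\{0,1\}$ indicate this condition for the agent on input $(a,y)$, where $y\in\mathbb R$. Let $g_\rho(h)\in[0,1]$ be the probability of the other side's condition given $h$. A pair of inputs is consistent with at most one list. So for all $a,h$ and *every* real $y$,
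$$\sum_\rho f_\rho(a,y)g_\rho(h)\le1.\tag{10}$$
Let $\hat\sigma_\rho(a,y)$ be her average action on input $(a,y)$ and list $\rho$.

For each fixed $y$, define a signed measure $\mu_y$ on $\mathbb R$ by
$$\int\psi\,d\mu_y=\sum_{\rho:\ \text{cost}\le\lambda}\mathbb E_{a,h}\Big[f_\rho(a,y)\hat\sigma_\rho(a,y)\;g_\rho(h)\mathbf 1\{D(h^\perp)\le e^\lambda\}\;\psi(\langle h,a\rangle)\Big].$$
Put $\kappa(v)=\frac v{2\delta^2}\mathbf 1\{|v|\le\delta\}$. Changing variables from $\sigma$ to $y$ and applying Fubini's theorem,
$$\mathbb E[\sigma\hat\sigma\mathbf 1_{\mathcal G}]=\int_{|y|\le20\sqrt K}\int\kappa(y-v)\,\mu_y(dv)\,dy.\tag{11}$$

*Step 4: each $\mu_y$ is smooth.* Identify $E_k^\perp$ with $\mathbb R^{n_k}$. The standard Gaussian density has squared $L^2$ norm $(4\pi)^{-n_k/2}$. For bounded functions $f,g$ and $\omega\ne0$, Cauchy–Schwarz and Plancherel's theorem give
$$\Big|\iint f(a)g(h)e^{i\omega\langle h,a\rangle}\,d\gamma(a)\,d\gamma(h)\Big|\le\|f\|_\infty\|g\|_\infty\,(2|\omega|)^{-n_k/2}.\tag{12}$$

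The law of $a$ has density at most $2$ with respect to the standard Gaussian, because its conditioning event has probability at least $1/2$. The component of $h$ in $E_k$ is fixed by $Z_k$. Fix the component of $a$ in $E_k$ as well, apply (12) to the orthogonal components, and integrate. This bounds the contribution of each $\rho$ to the Fourier transform $\hat\mu_y(\omega)$ by $2e^\lambda(2|\omega|)^{-n_k/2}$.

By (6), there are at most $4e^{3\lambda}$ such lists. By (10), we also have $|\hat\mu_y|\le1$. Put $\omega_0=e^{8\lambda/K}=T^{1/25}$. Since $n_k>K\ge8$,
$$|\hat\mu_y(\omega)|\le\min\{1,(\omega_0/|\omega|)^{n_k/2}\}\le\min\{1,(\omega_0/|\omega|)^4\}.$$
By Fourier inversion, $\mu_y$ has a continuously differentiable density whose derivative is bounded by
$$\frac1{2\pi}\int|\omega|\,|\hat\mu_y(\omega)|\,d\omega\le\frac{\omega_0^2}\pi.$$

*Step 5: conclude.* We have $\int\kappa=0$ and $\int|v\kappa(v)|\,dv=\delta/3$. So the inner integral in (11) has absolute value at most $\delta\omega_0^2/(3\pi)$. Using $\delta\le3600K^2/\sqrt T$, $\omega_0^2\le T^{1/12}$ and $T\ge CK^6$,
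$$\mathbb E[\sigma\hat\sigma\mathbf 1_{\mathcal G}]\le5\sqrt K\,\delta\,\omega_0^2\le18000\,K^{5/2}T^{-5/12}\le18000\,C^{-5/12}.$$
This is at most $1/100$ for large $C$, uniformly in $Z_k$ and $\xi'$. Adding (9) and the error from Step 2 proves the lemma, since $\frac1{80}+\frac{\sqrt2}{40}+\frac1{100}<\frac1{16}$. ∎
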